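\documentclass{article}

\usepackage{amsmath,amstext,amsthm,amssymb,amsfonts}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\eqf}{eqf}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Computing Optimal Tolls from Flows and Total Latency\\ Takes Few Queries but Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small \paragraph{Abstract.}
Can optimal tolls for a nonatomic routing game with unknown latency functions be found efficiently, if each trial of non-negative tolls reveals the equilibrium flow and its total latency? The known reduction to convex optimization breaks down on networks with directed cycles. We show that, unless $\mathrm P=\mathrm{NP}$, the answer is in general no. With three commodities, no polynomial-time algorithm comes within a factor $1.01$ of the optimum for M/M/1 latencies, or within an exponential factor for general convex latencies. The obstacle is computational. For every network and all latencies with $x\,l(x)$ convex that obey mild bounds on their slopes and size, a polynomial number of queries suffices. For the same class, polynomial time suffices if the latency of each edge is observed. Our hardness result does not cover polynomial latencies of constant degree.}

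\vspace{2em}

\section{Introduction and Preliminaries}

A nonatomic routing game $\varGamma$ consists of a directed graph $G=(V,E)$ with $m$ edges, latency functions $l=(l_e)_{e\in E}$, and commodities $(s_i,t_i,d_i)$ of total demand $D=\sum_i d_i$. A feasible flow distributes each demand $d_i$ over simple $s_i$-$t_i$ paths. Unless individual commodities matter, we identify a flow with its vector of edge loads. These vectors form a polytope $P\subseteq[0,D]^m$. Put $c_e(x)=x\,l_e(x)$. The total latency of $f$ is $\cost(f)=\sum_e c_e(f_e)$. We write $\OPT$ for its minimum over $P$ and $f^*$ for a minimizer.

Under tolls $\tau\in\mathbb R^m_+$, a flow $f$ is an equilibrium if it uses only shortest paths for the lengths $l_e(f_e)+\tau_e$. Equivalently,
\begin{equation}\label{eq:vi}
(l(f)+\tau)\cdot(y-f)\ge 0\qquad\text{for all }y\in P .
\end{equation}

We assume no functional form for the latencies. Let $K\ge\max\{2,m,D\}$ be a known integer. The game is \emph{$K$-regular} if the functions $l_e:[0,D]\to[0,\infty]$ satisfy the following.
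\begin{enumerate}\itemsep0pt
\item[(R1)] $c_e$ is convex.
\item[(R2)] $l_e(y)\ge l_e(x)+(y-x)/K$ whenever $x\le y$.
\item[(R3)] $1/(1+l_e)$ is $K$-Lipschitz.
\item[(R4)] Some $\bar f\in P$ has $l_e(\bar f_e)\le K$ for all $e$.
\end{enumerate}
Only $\log K$ counts toward the input size. The class contains the standard polynomials of~\cite{BhaskarLSS14}. It also contains the M/M/1 delays $1/(u-x)$, which are infinite for $x\ge u$. In a regular game the potential $\Phi(f)=\sum_e\int_0^{f_e}l_e$ is infinite wherever a latency is infinite, by (R3). Hence~\eqref{eq:vi} has a unique solution, the minimizer of $\Phi(f)+\tau\cdot f$ over $P$~\cite{BeckmannMW56}. We denote it by $\eqf(\tau)$.

The query model is that of Bhaskar et al.~\cite{BhaskarLSS14}, as extended by Barman, Bhaskar and Swamy~\cite{BarmanBS15}. An algorithm knows $G$, the commodities and $K$. A query consists of tolls $\tau\ge0$ and a precision $\delta>0$, written in binary. The \emph{total-latency oracle} returns the equilibrium flow and its total latency, each number to within $\delta$. The \emph{edge-latency oracle} also returns the latency of every edge. Tolls $\tau$ are \emph{$\epsilon$-optimal} if $\cost(\eqf(\tau))\le\OPT+\epsilon$, where $0<\epsilon\le1$.

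It is shown in~\cite{BarmanBS15} that flows alone do not determine optimal tolls. For the total-latency oracle and standard polynomials, that paper minimizes $\cost$ over the feasible flows by a zero-order method~\cite{NemirovskyY83}, and evaluates each trial flow by inducing it with the algorithm of~\cite{BhaskarLSS14}. Roth et al.~\cite{RothUW16} independently gave a similar scheme that needs no functional form. This approach requires the trial flows to be inducible. With non-negative tolls they are on acyclic networks, but not in general. Call $y\in P$ \emph{minimal} if no other $y'\in P$ has $y'\le y$. By~\eqref{eq:vi} and (R2), only minimal flows can be induced, and the minimal flows need not form a convex set. A single two-way street $uv$ shows this: the average of the paths $suvt$ and $svut$ is dominated by the average of $sut$ and $svt$. So the argument of~\cite{BarmanBS15} leaves the problem open on networks with directed cycles.

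We prove three results for regular games on general networks.
\begin{itemize}\itemsep0pt
\item With the total-latency oracle, approximately optimal tolls are NP-hard to find, already for three commodities and M/M/1 latencies (Theorem~\ref{thm:hard}).
\item With the same oracle and unlimited computation, $\poly(m,\log(K/\epsilon))$ queries yield $\epsilon$-optimal tolls (Theorem~\ref{thm:queries}). This establishes the polynomial query complexity stated in~\cite{BarmanBS15} for all networks, and without assuming polynomial latencies.
\item With the edge-latency oracle, $\epsilon$-optimal tolls can be found in polynomial time (Theorem~\ref{thm:edges}).
\end{itemize}
We do not settle whether the total-latency oracle allows polynomial time for polynomials of constant degree.

Earlier hardness results for tolls assume known latencies. They restrict the tollable edges~\cite{HoeferOS08}, minimize the number of tolled edges~\cite{BasuLN15}, or have atomic players~\cite{PaccagnanG21}. Here every edge may be tolled and the problem is a convex program once the latencies are known, so the hardness is caused by not knowing them. Cui et al.~\cite{CuiFD24} learn flow-dependent tolls from edge latencies with $O(m^2/\epsilon)$ queries, for fixed smoothness and without assuming (R2).

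We will use the following estimates. Norms without a subscript are Euclidean. Put $B=12K^7$ and $L=26K^6B^2$.

\begin{lemma}\label{lem:basic}
In a $K$-regular game, let $f=\eqf(\tau)$ and $f'=\eqf(\tau')$.
\begin{enumerate}\itemsep0pt
\item[(i)] $(\tau'-\tau)\cdot(f-f')\ge\|f-f'\|^2/K$. In particular, $\eqf$ is $K$-Lipschitz.
\item[(ii)] $\tau\cdot(f-f^*)\le\OPT\le K^3$.
\item[(iii)] $l_e(f_e)\le 5K^4(K+\|\tau\|_\infty)$ for every $e$.
\item[(iv)] If $c_e(x)\le B$ then $l_e(x)\le4K^2B$. The function $\min\{c_e,B\}$ is $L$-Lipschitz, and so $\min\{\cost,B\}$ is $mL$-Lipschitz for $\|\cdot\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), add~\eqref{eq:vi} for $f$ and for $f'$ and use (R2). For (ii),
\[
\tau\cdot(f-f^*)\le l(f)\cdot(f^*-f)\le l(f^*)\cdot(f^*-f)\le\OPT\le\cost(\bar f)\le K^3 .
\]
For (iii), \eqref{eq:vi} gives $(l(f)-l(\bar f))\cdot(f-\bar f)\le(l(\bar f)+\tau)\cdot(\bar f-f)$. All terms on the left are non-negative, so
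\begin{equation}\label{eq:apriori}
(l_e(f_e)-l_e(\bar f_e))(f_e-\bar f_e)\le K^2(K+\|\tau\|_\infty).
\end{equation}
By (R3), a latency needs at least $1/(4K^2)$ additional load to rise from $K$ to $2K+1$. Thus either $l_e(f_e)\le2K+1$ or $f_e-\bar f_e\ge1/(4K^2)$, and (iii) follows.

For (iv), since $l_e(0)\le K$, either $l_e(x)\le2K+1$ or $x\ge1/(4K^2)$. This gives the first claim. By (R3), $l_e$ is then $K(1+4K^2B)^2$-Lipschitz on the interval where $c_e\le B$, so $c_e$ is $L$-Lipschitz there. As $c_e$ is continuous with values in $[0,\infty]$, the rest follows.
\end{proof}

\section{The Complexity of Computing Optimal Tolls}

\subsection{Hardness with observations of equilibrium flow and total latency}

We begin with the negative result. It holds even if the oracle also reports the flow of each commodity and its shortest-path length. The latter gives the travel time of every path in use.

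\begin{theorem}\label{thm:hard}
Fix an integer $c\ge2$ and consider regular games with three commodities. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm with the total-latency oracle always finds tolls $\tau\ge0$ with $\cost(\eqf(\tau))\le\alpha\cdot\OPT$, in any of the following settings.
\begin{enumerate}\itemsep0pt
\item[(a)] $\alpha=1.01$. Every latency is $1/(u_e-x)$, and capacities and demands are integers bounded by $\poly(m)$.
\item[(b)] $\alpha=2^{m^c}$. The latencies are convex, and each is analytic up to a capacity at which it becomes infinite.
\item[(c)] $\alpha=m^c$. The latencies are polynomials of degree $\poly(m)$ with non-negative coefficients, $K=\poly(m)$, and the tolls queried or output are at most $2^{m^c}$.
\end{enumerate}
The same holds for randomized algorithms with success probability $2/3$, unless $\mathrm{RP}=\mathrm{NP}$.
\end{theorem}

Parts (a) and (b) place no upper bound on the tolls. For large $m$, the bound in (c) exceeds all the tolls used in Theorem~\ref{thm:queries}.

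The construction has pairs of edges, and in each pair one edge, unknown to the algorithm, is sensitive to congestion. While the two edges of a pair carry equal loads, only the sum of their latencies can be observed. To unbalance a pair, the algorithm must divert a small commodity onto a path that encodes a truth assignment, as in the problem of paths avoiding forbidden pairs~\cite{GabowMO76}. Ordinarily tolls can force a commodity onto any path. We use two more commodities, and directed cycles, to ensure that \emph{no} tolls do so unless the assignment satisfies most clauses. We reduce from the following problem.

\begin{theorem}[\cite{Hastad01}]\label{thm:hastad}
For every $\eta>0$, it is NP-hard to distinguish satisfiable CNF formulas with three literals per clause from those in which no assignment satisfies more than a $7/8+\eta$ fraction of the clauses.
\end{theorem}

By repeating clauses, assume that there are $9M$ of them. We may also assume that every variable occurs. Call an assignment \emph{good} if it falsifies fewer than $M$ clauses. By Theorem~\ref{thm:hastad}, it suffices to find a good assignment whenever the formula is satisfiable.

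\paragraph*{The network.}
There are three commodities: \emph{ballast} from $s_0$ to $t_0$, \emph{heavy} from $s_1$ to $t_1$, and \emph{light} from $s_2$ to $t_2$. There are three kinds of edges: stations, links and feeders.

A \emph{station} $v$ is an edge $(v^-,v^+)$ with its own two endpoints. There are $R=28M$ \emph{pairs} of stations $(a_j,b_j)$: one for each of the $27M$ occurrences of literals, and $M$ \emph{spare} pairs. The other stations are the \emph{gates} $g_0,\dots,g_S$, where $S$ is the number of variables plus the number of clauses.

Let $X$ consist of $s_1$, $s_2$ and all $v^+$. Let $Y$ consist of $t_1$, $t_2$ and all $v^-$. The \emph{feeders} are the edges $(s_0,x)$ for $x\in X$ and $(y,t_0)$ for $y\in Y$. The \emph{links} go from $X$ to $Y$. To \emph{wire} a sequence of terminals and stations is to join the end of each item to the start of the next by a link. The links are the following, each included only once.
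\begin{itemize}\itemsep0pt
\item Every station $v$ has a \emph{return link} $(v^+,v^-)$.
\item For every pair $j$, wire $s_1,a_j,b_j,t_1$. This path is \emph{route} $j$.
\item Wire $s_2$, then $a_j,b_j$ for each spare pair in turn, then $t_2$. This path is the \emph{bypass}.
\item Wire $s_2,g_0$ and wire $g_S,t_2$. Between $g_{i-1}$ and $g_i$ lies \emph{stage} $i$. The first stages belong to the variables and the remaining ones to the clauses. A variable has one \emph{track} for each truth value, listing the stations $b_j$ of the occurrences $j$ that this value falsifies. A clause has one track for each of its occurrences $j$, consisting of $a_j$. For every track of stage $i$, possibly empty, wire $g_{i-1}$, the track, $g_i$.
\end{itemize}
A \emph{chain} is an $s_2$-$t_2$ path that takes one track in every stage. It defines a truth assignment. A path \emph{contains} a pair if it contains both its stations. A chain contains a pair for each clause that its assignment falsifies. So a chain whose assignment is not good contains at least $M$ pairs.

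Heavy and light paths alternate between links and stations. Being simple, they use no return link. The first $b$-station on a heavy path is entered from its partner, so every heavy path contains a pair. It therefore has at least three links, and exactly three only if it is a route. Every light path is the bypass or a chain. Indeed, a link from a clause stage back to a variable stage would force a second visit to the gate that ends the variable stages.

\paragraph*{Demands and latencies.}
Let $N$ be the number of links and $m$ the number of edges. For an integer $\beta$ chosen below, put
\[
A=7N,\qquad \gamma=2R\beta+2,\qquad H=3NA+(m+1)\gamma .
\]
The ballast, heavy and light demands are $NA$, $RH$ and $1$. A \emph{marking} $\theta$ marks one station in each pair. In the game $\varGamma_\theta$, each edge has a capacity $u$ and a latency as follows.
\begin{center}
\begin{tabular}{lll}
edge & capacity $u$ & latency\\ \hline
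feeder & $NA+1$ & $\psi_u$\\
link on a route & $A+H+2$ & $\psi_u$\\
other link & $A+2$ & $\psi_u$\\
gate & $2$ & $\gamma\psi_u$\\
unmarked station of a pair & $H+2$ & $\psi_u+h_0$\\
marked station & $H+2$ & $\psi_u+h_1$
\end{tabular}
\end{center}
The functions depend on the part of the theorem.
\begin{enumerate}\itemsep0pt
\item[(a)] $\psi_u(x)=1/(u-x)$, \ $\beta=10^4$, \ $h_0=\beta\psi_{2H}$, \ $h_1=\beta\psi_{H+3}$.
\item[(b)] $\psi_u(x)=1/(u-x)$, \ $\beta=21^p$, \ $h_0=0$, \ $h_1(x)=(x/H)^{pH}$, where $p=28(m^c+3)$.
\item[(c)] As in (b), but with $p=28(\lceil c\log_2m\rceil+3)$ and $\psi_u(x)=\sum_{i=0}^r x^i/u^{i+1}$. The degree $r$ is chosen below.
\end{enumerate}
In (a), each latency is a sum of polynomially many M/M/1 functions. Replacing each edge by a path with one edge per summand gives an equivalent game of the required form, whose graph does not depend on $\theta$. We argue in the undivided network.

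In all cases $\psi_u$ is convex, $\psi_u(0)=1/u$, $\psi_u(u-1)\le1$, and $1/u^2\le\psi_u'\le\psi_u^2$. In (b) and (c), $h_1'\le p(1+h_1)$. Let $\bar f$ send $A$ units of ballast along $s_0,x,y,t_0$ for each link $(x,y)$, send $H$ units along each route, and send the light commodity along the bypass. Under $\bar f$, every load is at most $u-1$ and every latency is at most $\gamma$. It follows that $\varGamma_\theta$ is $K$-regular with $K=D^2$, and so is its subdivision in (a).

For all tolls allowed by the theorem, the equilibrium has the following property.
\begin{equation}\label{eq:wall}
\text{Every load is below $u+1$, and $0\le h_0,h_1\le\beta$ at the load of each station in a pair.}
\end{equation}
In (a) and (b) the loads are even below $u$. In (c), a load of at least $u+1$ would make the left side of~\eqref{eq:apriori} at least $\psi_u(u+1)-\gamma\ge2^{r/D}/D-\gamma$. We choose $r=\poly(m)$ so that this exceeds $K^2(K+2^{m^c})$. The bounds on $h_0$ and $h_1$ follow, using $(1+3/H)^{pH}\le21^p$.

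\paragraph*{Equilibria of the game.}
Fix $\theta$, allowed tolls $\tau$, and an equilibrium $f$. Let $w_e=l_e(f_e)+\tau_e$. The \emph{weight} $\omega_v>0$ of a station $v$ is the $w$-length of the cycle formed by $v$ and its return link. The weight of a path or of a pair is the sum of the weights of its stations.

\begin{lemma}\label{lem:structure}
Let $\pi(x)$ be the $w$-distance from $s_0$ to $x$. The reduced length $w_e+\pi(x)-\pi(y)$ of an edge $e=(x,y)$ is $0$ if $e$ is a link, and $\omega_e$ if $e$ is a station. Ballast uses no station, the heavy commodity uses only routes, and all pairs have the same weight $\lambda$.
\end{lemma}

\begin{proof}
Let $z$ be the amount of heavy flow on paths other than routes. Every ballast path has a link, so the loads of the links sum to at least $NA+3RH+z$. The numbers $u_e+1$ sum to $N(A+3)+3RH$ over the links. Hence
\[
z+\sum_{\text{links }e}(u_e+1-f_e)\le3N .
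\]
By~\eqref{eq:wall}, $z\le3N$ and every link has $f_e\ge u_e+1-3N$. Also by~\eqref{eq:wall}, each route carries less than $H+3$. A link lies on at most one route. Subtracting the flow of that route (if any), the amount $z$, and the light demand shows that every link carries at least $A-6N-1>0$ ballast. Moreover, every route carries at least $RH-3N-(R-1)(H+3)>0$ heavy flow.

Edges that carry ballast lie on shortest paths from $s_0$, so all links have reduced length $0$. Reduction preserves the lengths of cycles, so station $v$ has reduced length $\omega_v>0$ and carries no ballast. The length of a heavy or light path is therefore its weight plus a constant that depends only on the commodity. A heavy path that is not a route contains a pair and a further station, so it is longer than some route. Finally, all routes are used, so they have equal weight.
\end{proof}

\begin{lemma}\label{lem:blind}
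Suppose that some chain contains at least $M$ pairs and has weight within $1$ of the minimum over all chains. Then the light commodity uses only the bypass. The flow $f$ is an equilibrium under $\tau$ for every marking, with the same total latency and the same shortest-path length for each commodity. Furthermore,
\[
\cost(f)\ge RH\,h_1(H+1/28).
\]
\end{lemma}

\begin{proof}
A gate has weight at least $\gamma/2=R\beta+1$. So every chain has weight at least $M\lambda+R\beta$, while the bypass has weight $M\lambda$. Hence only the bypass is used. By Lemma~\ref{lem:structure}, the two stations of every pair then have equal loads.

Now change the marking, keeping $f$, $\tau$ and $\pi$. This exchanges the two latency values within some pairs, and changes nothing else. So the total latency and the weight of each pair stay the same. The reduced length of a station is still its (new) weight, which is positive. All reduced lengths thus remain non-negative, and the ballast paths remain shortest. So do the routes. By~\eqref{eq:wall}, at most one station in each pair loses weight, and it loses at most $\beta$. Every chain therefore still has weight at least $M\lambda$, and the bypass remains shortest.

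The loads of the $R$ marked stations sum to $RH+M=R(H+1/28)$. The last claim follows from the convexity of $x\,h_1(x)$.
\end{proof}

\begin{lemma}\label{lem:opt}
If the formula is satisfiable, then some marking $\theta^*$ has $\OPT\le RH(6+h_1(H))$.
\end{lemma}

\begin{proof}
Take the chain that follows a satisfying assignment and picks a true literal in each clause. It contains no pair, so some marking $\theta^*$ marks none of its stations. Modify $\bar f$ by moving the light commodity to this chain. Every load is at most $u-1$, so the $\psi_u$ terms in the table contribute at most $5RH+3NA+m\gamma$ to the total latency. The $h_0$ terms contribute at most $R(H+1)h_0(H+1)\le2R\beta\le\gamma$. The $h_1$ terms contribute $RH\,h_1(H)$. The claim follows from the definition of $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The ratio of the bounds in Lemmas~\ref{lem:blind} and~\ref{lem:opt} is $h_1(H+1/28)/(6+h_1(H))$. In (a) it equals $84\beta/(83(\beta+18))>1.01$. In (b) and (c) it is at least $2^{p/28}/7>\alpha$.

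Suppose that an algorithm as in the theorem exists. Its input does not depend on the marking, and has size polynomial in that of the formula. Fix any marking $\theta_0$ and run the algorithm up to its time bound. Treat each query $\tau$, and also the final output, as follows.

Compute the equilibrium loads and latencies of $\varGamma_{\theta_0}$ under $\tau$ to polynomially many bits. This takes polynomial time by convex programming over edge flows~\cite{GLS88}. Indeed, $\Phi$ is $(1/K)$-strongly convex, and in (a) and (b) Lemma~\ref{lem:basic}(iii) lets us keep each load at least $1/(5K^4(K+\|\tau\|_\infty))$ below capacity. Then choose a track of least estimated weight in each stage, obtaining a chain whose weight is within $1$ of the minimum. If its assignment is good, output it and stop. Otherwise Lemma~\ref{lem:blind} applies, and we answer the query from the computed equilibrium. The flow of each commodity can be read off from the loads, since the load of $a_j$ determines the flow on route $j$. By Lemma~\ref{lem:blind}, this answer is valid for \emph{every} marking.

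Suppose that the formula is satisfiable and no good assignment is found. Then we have carried out a valid execution of the algorithm on $\varGamma_{\theta^*}$, and Lemma~\ref{lem:blind} applies to its output. The output therefore induces total latency greater than $\alpha\cdot\OPT$ in $\varGamma_{\theta^*}$. This is impossible for a deterministic algorithm, and has probability at most $1/3$ for a randomized one. Since a good assignment can be verified, Theorem~\ref{thm:hastad} gives $\mathrm P=\mathrm{NP}$ or $\mathrm{RP}=\mathrm{NP}$, respectively.
\end{proof}

\subsection{Optimal tolls from few observations of equilibrium flow and total latency}

Theorem~\ref{thm:hard} raises the question of whether polynomially many queries carry enough information at all. We now show that they do.

\begin{theorem}\label{thm:queries}
There is a deterministic strategy that finds $\epsilon$-optimal tolls in every $K$-regular game with $O(m^7\log^{10}(K/\epsilon))$ queries to the total-latency oracle. All its tolls are at most $K^{O(1)}m!$. No bound on its computation is claimed.
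\end{theorem}

We first show how to evaluate $\cost$ at minimal flows. We then give a way to minimize a separable convex function from its values at minimal points alone.

\paragraph*{Evaluating a minimal flow.}
We use the ellipsoid method in the following standard form.

\begin{theorem}[\cite{GLS88}]\label{thm:ellipsoid}
Let $0<\nu\le1\le T$ and $x^*\in[0,T]^m$. Suppose that a procedure, given a rational $x\in[0,T]^m$, either stops or returns a rational $g\ne0$ with $g\cdot(x^*-x)\ge\nu\|g\|$. Then the ellipsoid method makes it stop within $O(m^2\log(2mT/\nu))$ calls. The additional time is polynomial in $m$, $\log(T/\nu)$ and the length of the answers.
\end{theorem}

The next lemma is a variant of the dual method of Roth et al.~\cite{RothUW16}. Its target $z$ need not be inducible.

\begin{lemma}\label{lem:steer}
Given $z\in[0,K]^m$ and $0<\eta\le1\le T$, we can find $\tau\in[0,T]^m$ with
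\[
(\eqf(\tau)-z)\cdot(\tau'-\tau)\le\eta\qquad\text{for all }\tau'\in[0,T]^m ,
\]
using $O(m^2\log(KT/\eta))$ queries in $[0,T]^m$. For rational data this takes polynomial time.
\end{lemma}

\begin{proof}
The function $\Psi(\tau)=\min_{y\in P}\{\Phi(y)+\tau\cdot(y-z)\}$ is concave. Its gradient $\eqf(\tau)-z$ is $K$-Lipschitz. Let $\tau^*$ maximize $\Psi$ over the box, and put $\kappa=\eta^2/(8KmT^2)$. One query at $\tau$ gives a vector $g$ such that $g\cdot(\tau'-\tau)$ is within $\kappa/2$ of $\nabla\Psi(\tau)\cdot(\tau'-\tau)$ for all $\tau'$ in the box.

If $\max_{\tau'}g\cdot(\tau'-\tau)\le3\eta/4$, then $\tau$ is as required. Otherwise $\nabla\Psi(\tau)\cdot(\tau'-\tau)\ge\eta/2$ for some $\tau'$. Moving a fraction $\eta/(2KmT^2)$ of the way to $\tau'$ then raises $\Psi$ by at least $\kappa$. By concavity $\nabla\Psi(\tau)\cdot(\tau^*-\tau)\ge\kappa$, so $g\cdot(\tau^*-\tau)\ge\kappa/2$. Since $\|g\|\le m(K+1)$, Theorem~\ref{thm:ellipsoid} applies.
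\end{proof}

\begin{lemma}\label{lem:evaluate}
Given a minimal $y\in P$ and $0<\delta\le1$, we can determine $\min\{\cost(y),B\}$ to within $\delta$ using $O(m^3\log(K/\delta))$ queries, with tolls at most $4K^2B\,m!$. If $\cost(y)\le B/2$, we also obtain tolls $\tau$ with $\cost(\eqf(\tau))\le\cost(y)+\delta$.
\end{lemma}

\begin{proof}
It is known that minimal flows are inducible~\cite{FleischerJM04}; we need a bound on the tolls. The point $y$ solves $\min\{\sum_ex_e: x\in P,\ x\le y\}$. By linear programming duality, $y$ minimizes $w\cdot x$ over $P$ for some $w$ with all $w_e\ge1$. Fix a path decomposition of $y$. The conditions on $w$ are that $w_e\ge1$ and that the paths of this decomposition are shortest. They have coefficients in $\{0,\pm1\}$, so by Cramer's rule we may take $w_e\le m!$. Put $T=4K^2B\,m!$. If $\cost(y)\le B$, then $\tau^\circ=4K^2Bw-l(y)$ lies in $[0,T]^m$ by Lemma~\ref{lem:basic}(iv), and it induces $y$.

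Let $\xi=\delta/(8mL)$. Apply Lemma~\ref{lem:steer} with $z=y$ and $\eta=\xi^2/K$, and query the resulting $\tau$ with precision $\xi$. If $\cost(y)\le B$, then Lemma~\ref{lem:basic}(i) with $\tau'=\tau^\circ$ gives $\|\eqf(\tau)-y\|\le\xi$. So if some reported load differs from $y_e$ by more than $2\xi$, we return $B$. Otherwise $\|\eqf(\tau)-y\|_\infty\le3\xi$, and the values of $\min\{\cost,B\}$ at $y$ and at $\eqf(\tau)$ differ by at most $\delta/2$. We then return $\tau$ and the smaller of $B$ and the reported total latency.
\end{proof}

\paragraph*{Optimization from values at minimal points.}
Let $\mathcal F$ be the set of functions $F(y)=\sum_e\phi_e(y_e)$ in which each $\phi_e$ is convex, nondecreasing and $L$-Lipschitz on $[0,D]$, with $\phi_e(0)=0$. Continuing each $c_e$ with slope $L$ after it reaches $B$ gives a function $C\in\mathcal F$ with $\min\{C,B\}=\min\{\cost,B\}$.

For $a\ge0$ and $\Delta>0$, let $\mathcal F_a$ be the convex set of those $F\in\mathcal F$ with $F\ge a$ on $P$, and write $[F]=\min\{F,a+8\Delta\}$. A subset of $\mathcal F_a$ is \emph{$\delta$-separated} if, for any two of its members $F$ and $F'$, the functions $[F]$ and $[F']$ differ by more than $\delta$ somewhere on $P$. The square root in the next bound is familiar from the metric entropy of convex functions~\cite{Bronshtein76}. Truncation makes the dependence on $L$ logarithmic.

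\begin{lemma}\label{lem:packing}
For $0<\delta\le\Delta$, the logarithm of the size of a $\delta$-separated subset of $\mathcal F_a$ is
\[
O\bigl(m\sqrt{\Delta/\delta}\,\log^2(K+K/\delta)\bigr).
\]
\end{lemma}

\begin{proof}
Let $F\in\mathcal F_a$ attain its minimum over $P$ at $x$. There are subgradients $w_e\in[0,L]$ of $\phi_e$ at $x_e$ with $w\cdot(y-x)\ge0$ for all $y\in P$. The convex functions $q_e(t)=\phi_e(t)-\phi_e(x_e)-w_e(t-x_e)$ are non-negative, and
\begin{equation}\label{eq:excess}
\sum_eq_e(y_e)\le F(y)-a\qquad\text{for }y\in P .
\end{equation}
Put $\eta=\sqrt{\delta/(64\Delta)}$, $\delta_0=\delta/(8m)$ and $\Lambda=\log(K+K/\delta)$.

To the right of $x_e$, both $q_e$ and its right derivative $q_e'$ are nondecreasing. Cut $[x_e,D)$ at the points where $q_e$ or $Kq_e'$ first reaches or exceeds a level $\delta_0(1+\eta)^i$, $i\ge0$. This gives $O(\Lambda/\eta)$ half-open pieces. On a piece starting at $t_0$, approximate $q_e$ by its right tangent at $t_0$. If $q_e<\delta_0$ or $Kq_e'<\delta_0$ on the piece, the error is at most $\delta_0$. Otherwise the error at $t$ is at most
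\[
(q_e'(t)-q_e'(t_0))(t-t_0)\le\eta\,q_e'(t_0)(t-t_0)\le\eta\,(q_e(t)-q_e(t_0))\le\eta^2q_e(t).
\]
Treat the left of $x_e$ symmetrically. We obtain a maximum $\hat\phi_e$ of $O(\Lambda/\eta)$ tangents to $\phi_e$ with $0\le\phi_e-\hat\phi_e\le\eta^2q_e+\delta_0$.

By~\eqref{eq:excess}, $\hat F=\sum_e\hat\phi_e$ satisfies $(1-\eta^2)(F-a)-\delta/8\le\hat F-a\le F-a$ on $P$. Hence $[\hat F]$ is within $\delta/4$ of $[F]$. Round the slopes of the tangents to the nearest multiples of $\delta_0/K$, and their intercepts to the nearest multiples of $\delta_0$. This adds an error of at most $\delta/8$, and the result is described by $O(m\Lambda^2/\eta)$ bits. Two functions with the same description have truncations within $3\delta/4$ of each other.
\end{proof}

The strategy works in phases. A phase starts with numbers $a\ge0$ and $\Delta\ge\epsilon/8$ and a minimal flow $x$ such that
\begin{equation}\label{eq:invariant}
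a\le\OPT\le\cost(x)\le a+4\Delta\le B/2 .
\end{equation}
It will either find a minimal flow of cost at most $a+3\Delta$, or establish that $\OPT>a+\Delta$.

Choose an integer $n$ such that, for $\delta=\Delta/(10n)$, every $\delta$-separated subset of $\mathcal F_a$ has fewer than $2^n$ members. By Lemma~\ref{lem:packing}, we can take $n=O(m^2\log^4(K/\epsilon))$. Call $F\in\mathcal F_a$ a \emph{candidate} if $F(x)\le a+4\Delta$ and $\min_PF\le a+\Delta$. For a finite nonempty set $\mathcal A$ of candidates, let $\mu(y)$ be the lower median of the values $[F](y)$, $F\in\mathcal A$. This is a continuous function of $y$. Say that $F$ \emph{dissents} at $y$ if $|[F](y)-\mu(y)|>4\delta$.

We eliminate candidates as in the halving algorithm~\cite{Littlestone88}. The main point is that a useful query always exists among the minimal flows. Its proof bounds a real-valued analogue of the star number of~\cite{HannekeY15}.

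\begin{lemma}\label{lem:dissent}
There is a minimal flow $y$ such that $\mu(y)\le a+2\Delta$, or at least $|\mathcal A|/(4n)$ members of $\mathcal A$ dissent at $y$.
\end{lemma}

\begin{proof}
Suppose not. For $z\in P$, let $\rho(z)$ be the point of least norm in $\{y\in P:y\le z\}$. This point is minimal. It depends continuously on $z$, because the polytope does so by Hoffman's bound~\cite{Hoffman52}.

Let $F\in\mathcal A$ have minimizer $x_F$, and consider the curve $y(t)=\rho((1-t)x+tx_F)$ for $0\le t\le1$. Since $F$ is convex and nondecreasing, $F\le a+4\Delta$ on the curve and $F(y(1))\le a+\Delta$. Also $y(0)=x$, so $\mu(y(0))\le a+4\Delta$, while $\mu(y(1))>a+2\Delta$ by assumption. If $\mu(y(1))\le a+5\Delta$, let $y_F=y(1)$. Otherwise let $y_F$ be a point of the curve where $\mu=a+5\Delta$. In both cases $y_F$ is minimal and
\begin{equation}\label{eq:witness}
F(y_F)\le\mu(y_F)-\Delta,\qquad \mu(y_F)\le a+5\Delta .
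\end{equation}

Join two distinct members $F,F'$ of $\mathcal A$ if $F$ dissents at $y_{F'}$ or $F'$ dissents at $y_F$. Fewer than $|\mathcal A|/(4n)$ members dissent at $y_F$, and $F$ is one of them. So this graph has average degree less than $|\mathcal A|/(2n)-2$. By Tur\'an's theorem it has an independent set $F_1,\dots,F_{2n}$. Write $y_j=y_{F_j}$. For $i\ne j$ we have $|F_i(y_j)-\mu(y_j)|\le4\delta$, since by~\eqref{eq:witness} these values are not truncated.

For each $n$-element set $I\subseteq\{1,\dots,2n\}$, the average $F_I=\frac1n\sum_{i\in I}F_i$ lies in $\mathcal F_a$. Given two such sets $I\ne J$, take $j\in I\setminus J$. Then
\[
F_I(y_j)\le\mu(y_j)+4\delta-\Delta/n=\mu(y_j)-6\delta,\qquad |F_J(y_j)-\mu(y_j)|\le4\delta .
\]
So the $\binom{2n}{n}\ge2^n$ averages are $\delta$-separated, contrary to the choice of $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
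In a phase, start with a maximal $\delta$-separated set $\mathcal A$ of candidates. While $\mathcal A$ is nonempty, take $y$ from Lemma~\ref{lem:dissent}. Since $a+8\Delta\le B$, Lemma~\ref{lem:evaluate} gives a number $v$ within $\delta$ of $[C](y)$. If $v\le a+2\Delta+2\delta$, then $\cost(y)\le a+3\Delta$, and the phase ends with $x$ replaced by $y$. Otherwise delete every $F$ with $|[F](y)-v|>2\delta$.

Each deletion step removes at least a $1/(8n)$ fraction of $\mathcal A$. If $\mu(y)\le a+2\Delta$, all members with value at most the median are deleted. If not, at least $|\mathcal A|/(8n)$ members dissent on the same side of the median. The surviving values lie in an interval of length $4\delta$. So either all these dissenters are deleted, or all members at the median and on its other side are. As $|\mathcal A|<2^n$ initially, the phase has at most $8n^2$ steps.

If $\OPT\le a+\Delta$, then $C$ is a candidate. By maximality, some $F\in\mathcal A$ has $[F]$ within $\delta$ of $[C]$ on $P$, and this $F$ is never deleted. So if $\mathcal A$ becomes empty, we may replace $a$ by $a+\Delta$. After either outcome, \eqref{eq:invariant} holds with $\Delta$ replaced by $3\Delta/4$.

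To start, note that $\cost(\eqf(0))\le5K^7$ by Lemma~\ref{lem:basic}(iii). One query and Lemma~\ref{lem:basic}(iv) therefore give a point $x_0\in P$ of cost at most $B/2$. Take $x=\rho(x_0)$, $a=0$ and $\Delta=B/8$. After $O(\log(K/\epsilon))$ phases we have $4\Delta\le\epsilon/2$. Lemma~\ref{lem:evaluate}, applied to $x$ with precision $\epsilon/2$, then gives $\epsilon$-optimal tolls. In total there are $O(n^2\log(K/\epsilon))$ evaluations, each using $O(m^3\log(K/\epsilon))$ queries.
\end{proof}

\subsection{Optimal tolls in polynomial time from observations of edge latencies}

The proof of Theorem~\ref{thm:hard} hides how the latency of a path is divided among its edges. We finish by showing that the hardness disappears when this is observed.

\begin{theorem}\label{thm:edges}
With the edge-latency oracle, $\epsilon$-optimal tolls for a $K$-regular game can be found in time $\poly(m,\log(K/\epsilon))$. The algorithm uses tolls of size $(K/\epsilon)^{O(1)}$, and needs to know neither the graph nor the commodities.
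\end{theorem}

\begin{proof}
Put $\zeta=\epsilon/(28mL)$, $T=(K^3+4)/\zeta$ and $T'=(K^3+K^2T)/\zeta$. All tolls will be at most $T+T'$. By Lemma~\ref{lem:basic}(iii), queries of precision $(\epsilon/K)^{O(1)}$ then give all the estimates below. Let $\mathbf 1_e$ be the unit vector of edge $e$.

We run the ellipsoid method in $[0,K]^m$ with target $f^*$. At a point $z$, apply Lemma~\ref{lem:steer} with $\eta=1$ to obtain $\tau$, and let $f=\eqf(\tau)$. Taking $\tau'_e=T$ where $f_e>z_e$, and $\tau'_e=0$ elsewhere, gives
\begin{equation}\label{eq:over}
T\sum_e\max\{f_e-z_e,0\}\le\tau\cdot(f-z)+1 .
\end{equation}
Estimate $\tau\cdot(f-z)$ and all $c_e(f_e)$ to within $1$, and use the first case that applies.

\emph{Case 1: the estimate of $\tau\cdot(f-z)$ is at least $K^3+2$.} Lemma~\ref{lem:basic}(ii) gives $\tau\cdot(f^*-z)\ge1$, and we return $g=\tau$. In the other two cases, \eqref{eq:over} gives $\sum_e\max\{f_e-z_e,0\}\le\zeta$.

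\emph{Case 2: the estimate of some $c_e(f_e)$ is at least $K^3+2$.} Since $c_e(f^*_e)\le K^3$, Lemma~\ref{lem:basic}(iv) gives $f_e-f^*_e\ge1/L$. Hence $z_e-f_e^*\ge1/(2L)$, and we return $g=-\mathbf 1_e$.

\emph{Case 3: otherwise.} Now $c_e(f_e)\le B$ for all $e$. We record $\tau$, and for each edge we find $\sigma_e\in[0,L]$ with
\begin{equation}\label{eq:slope}
c_e(f^*_e)\ge c_e(f_e)+\sigma_e(f^*_e-f_e)-6L\zeta .
\end{equation}
To do so, let $x(s)$ be the load of $e$ under the tolls $\tau+s\mathbf 1_e$. By Lemma~\ref{lem:basic}(ii),
\[
T'(x(T')-f^*_e)\le K^3+\tau\cdot f^*\le K^3+K^2T,
\]
so $x(T')\le f^*_e+\zeta$. We measure the drop $f_e-x(s)$ to within $\zeta/2$. If the measured drop at $s=T'$ is at most $4\zeta$, then $f^*_e\ge f_e-6\zeta$, and $\sigma_e=0$ satisfies~\eqref{eq:slope}.

Otherwise, since $x$ is $K$-Lipschitz, $O(\log(KT'/\zeta))$ bisection steps find an $s$ with measured drop in $[2\zeta,4\zeta]$. The true drop then lies in $[\zeta,5\zeta]$. The secant of $c_e$ over $[x(s),f_e]$ has slope in $[0,L]$. It lies below $c_e$ outside this interval, and at most $5L\zeta$ above $c_e$ inside it. So any $\sigma_e\in[0,L]$ within $\zeta/K$ of its slope satisfies~\eqref{eq:slope}, and the observed latencies provide one.

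Summing~\eqref{eq:slope} and using $\sigma\cdot(f-z)\le L\zeta$, we get
\[
\sigma\cdot(z-f^*)\ge\cost(f)-\OPT-7mL\zeta=\cost(f)-\OPT-\epsilon/4 .
\]
We return $g=-\sigma$, or stop if $\sigma=0$. Unless $\tau$ is $(\epsilon/2)$-optimal, we have $g\cdot(f^*-z)\ge\epsilon/4$.

As long as no recorded tolls are $(\epsilon/2)$-optimal, every call therefore returns a vector that meets the condition of Theorem~\ref{thm:ellipsoid} with $\nu=(\epsilon/K)^{O(1)}$. So after the number of calls given by that theorem, some recorded tolls are $(\epsilon/2)$-optimal. We estimate the total latency of each recorded toll vector to within $\epsilon/4$ and output the best.
\end{proof}

\begin{thebibliography}{99}\itemsep0pt

\bibitem{BarmanBS15}
S.~Barman, U.~Bhaskar, and C.~Swamy.
Computing optimal tolls in routing games without knowing the latency functions.
arXiv:1505.04897, 2015.

\bibitem{BasuLN15}
S.~Basu, T.~Lianeas, and E.~Nikolova.
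New complexity results and algorithms for the minimum tollbooth problem.
In \emph{WINE}, 2015. arXiv:1509.07260.

\bibitem{BeckmannMW56}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten.
\emph{Studies in the Economics of Transportation}.
Yale University Press, 1956.

\bibitem{BhaskarLSS14}
U.~Bhaskar, K.~Ligett, L.~J. Schulman, and C.~Swamy.
Achieving target equilibria in network routing games without knowing the latency functions.
In \emph{FOCS}, 2014. arXiv:1408.1429.

\bibitem{Bronshtein76}
E.~M. Bronshtein.
$\varepsilon$-entropy of convex sets and functions.
\emph{Siberian Mathematical Journal}, 17:393--398, 1976.

\bibitem{CuiFD24}
Q.~Cui, M.~Fazel, and S.~S. Du.
Learning optimal tax design in nonatomic congestion games.
In \emph{NeurIPS}, 2024. arXiv:2402.07437.

\bibitem{FleischerJM04}
L.~Fleischer, K.~Jain, and M.~Mahdian.
Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games.
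In \emph{FOCS}, 2004.

\bibitem{GabowMO76}
H.~N. Gabow, S.~N. Maheshwari, and L.~J. Osterweil.
On two problems in the generation of program test paths.
\emph{IEEE Transactions on Software Engineering}, 2(3):227--231, 1976.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{HannekeY15}
S.~Hanneke and L.~Yang.
Minimax analysis of active learning.
\emph{Journal of Machine Learning Research}, 16:3487--3602, 2015.

\bibitem{Hastad01}
J.~H{\aa}stad.
Some optimal inapproximability results.
\emph{Journal of the ACM}, 48(4):798--859, 2001.

\bibitem{HoeferOS08}
M.~Hoefer, L.~Olbrich, and A.~Skopalik.
Taxing subnetworks.
In \emph{WINE}, 2008.

\bibitem{Hoffman52}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

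\bibitem{Littlestone88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\emph{Machine Learning}, 2:285--318, 1988.

\bibitem{NemirovskyY83}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{PaccagnanG21}
D.~Paccagnan and M.~Gairing.
In congestion games, taxes achieve optimal approximation.
In \emph{EC}, 2021. arXiv:2105.07480.

\bibitem{RothUW16}
A.~Roth, J.~Ullman, and Z.~S. Wu.
Watch and learn: Optimizing from revealed preferences feedback.
In \emph{STOC}, 2016. arXiv:1504.01033.

\end{thebibliography}

\end{document}
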